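# Receipt-UCB: The Value of a Persistent Query–Prefix Cache in Workflow Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

AgentUCT (Li et al., 2026) searches over workflows with a cache that keeps every executed query–prefix pair. We ask what this persistence is worth when the goal is to identify the best workflow from random queries. For independent scores with atoms at 0 and 1, we determine the least expected bill on every instance up to a constant factor. When shared prefixes dominate the bill, we also determine its leading constant. A policy tailored to the instance attains this constant while caching one query at a time. With a persistent cache, a single policy, Receipt-UCB, comes arbitrarily close to it without knowing the instance. Without persistence this is impossible: on a two-level tree with $n$ workflows, every policy that caches $o(\log n)$ queries overpays on some instance by a factor approaching the golden ratio.

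## 1 Introduction

Workflows with a common prefix can share work in two ways. Workflows that run together on one query can share a single execution of the prefix. A persistent cache also lets a workflow join much later, after the search has moved to other queries.

AgentUCT relies on the second kind of reuse (Li et al., 2026). Its authors model the cache as a graph of query–prefix pairs and describe the bills of query-selective evaluation. They prove logarithmic regret in the number of full-panel evaluations. Their guarantee excludes eviction and gives no rate in the money spent.

We ask how small the bill for identifying the best workflow can be, and whether persistence lowers it. The answer depends on leading constants at a given confidence level. Earlier results for shared observations give worst-case orders, or hold the instance fixed and let the error probability vanish. The latter limit hides the term that sharing creates.

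The paper proves three results:

- **The least bill on an instance.** Each prefix needs a number of executions given by one scalar equation in the workflows below it. The result covers arbitrary prices and overlaps, and needs no persistence (Theorem 1).
- **Adaptation with persistence.** Receipt-UCB matches the leading term without knowing the instance. Its search index contains no price (Theorem 2).
- **Adaptation without persistence.** Every policy with a short cache loses a factor approaching $\varphi=(1+\sqrt5)/2$ on some instance (Theorem 3).

## 2 Query–Prefix State and Identification

### 2.1 Bills and cache windows

Let $\mathcal X$ be a set of $n\ge2$ workflows and $\mathcal P$ a finite set of prefixes with prices $w_u>0$. Free steps are omitted. Workflow $x$ demands a nonempty set $P_x\subseteq\mathcal P$. Put $\mathcal X_u=\{x:u\in P_x\}$, assumed nonempty, and $W=\sum_uw_u$. In a prefix tree, $P_x$ is the path to $x$. Theorems 1 and 2 allow arbitrary sets $P_x$.

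The cache $K$ starts empty. Evaluating $x$ on query $q$ costs

$$\sum_{u\in P_x}\mathbf 1\{(q,u)\notin K\}\,w_u,$$

adds $\{q\}\times P_x$ to $K$, and reveals a score $Y_{q,x}\in[0,1]$. Repeating a pair gives the same score.

A *persistent* cache never evicts. A policy has *window* $m$ if its cache never holds pairs from more than $m$ queries. Such a policy chooses what to evict, remembers every score, and may pay again for an evicted pair. Window one permits full sharing within a query.

### 2.2 Scores and correct policies

Queries are unlimited, and their score vectors $(Y_{q,x})_{x\in\mathcal X}$ are i.i.d. with an unknown law $\nu$, the *instance*. A policy knows the demands and prices, and observes only scores and bills.

Let $\nu_x$ be the marginal law of $x$ and $\mu_x$ its mean. Suppose the best workflow $x^*$ is unique, with mean $\mu^*$. Define

$$\Delta_x=\mu^*-\mu_x\ \ (x\ne x^*),\qquad \Delta_{x^*}=\Delta=\min_{x\ne x^*}\Delta_x,\qquad \Delta_u=\min_{x\in\mathcal X_u}\Delta_x .$$

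For $\delta\le1/4$, a policy is *$\delta$-correct* if, on every instance with a unique best workflow, it stops almost surely and returns that workflow with probability at least $1-\delta$. Let $\mathrm{OPT}(\nu,\delta)$ be the infimum of the expected bill on $\nu$ over all $\delta$-correct policies. This benchmark allows persistence and allows the policy to be designed for $\nu$.

An instance is *independent* if its coordinates are independent. Fix $\kappa>0$, and call an instance *regular* if every $\nu_x$ has mass at least $\kappa$ at both 0 and 1. For accuracy or F1, this says that every workflow is sometimes entirely right and sometimes entirely wrong.

The constant $C$ depends only on $\kappa$, and $C_\eta$ depends only on $\kappa$ and $\eta$. Both may change between occurrences. Throughout, $0<\eta\le\eta_0(\kappa)$, with $\eta_0$ fixed in Appendix A.

## 3 The Least Bill on an Instance

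A prefix must keep running while any workflow below it looks competitive. Let

$$I_x(v)=\sup_{\vartheta\in\mathbb R}\{\vartheta v-\log\mathbb Ee^{\vartheta Y_{q,x}}\},\qquad d_x=I_x(\mu^*).$$

A suboptimal workflow averages at least $\mu^*$ over $t$ queries with probability at most $e^{-td_x}$. With $S_u=\mathcal X_u\setminus\{x^*\}$, define

$$\tau_u=\min\Big\{t\ge0:\sum_{x\in S_u}e^{-td_x}\le1\Big\},\qquad \Phi=\sum_uw_u\tau_u. \tag{1}$$

We also use the cached forms of two classical bandit complexities:

$$H=\sum_u\frac{w_u}{\Delta_u^2},\qquad G=\sum_u\frac{w_u}{\Delta_u^2}\log\log(e+\Delta_u^{-2}).$$

**Theorem 1 (Least expected bill).** *On every independent regular instance,*

$$\mathrm{OPT}(\nu,\delta)\ge\max\big\{(1-\delta-C\eta)\Phi-C_\eta H,\ \ C^{-1}H\log(1/\delta)\big\},$$

$$\mathrm{OPT}(\nu,\delta)\le(1-\delta+C\eta)\Phi+C_\eta H\log(1/\delta).$$

*A policy with window one attains the upper bound. In particular, $\mathrm{OPT}(\nu,\delta)$ is within a factor $C$ of $\Phi+H\log(1/\delta)$.*

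For example, suppose scores are binary, the best accuracy is $p^*$, and every other accuracy is $p$. Writing $\mathrm{kl}$ for binary relative entropy,

$$\Phi=\frac1{\mathrm{kl}(p^*,p)}\sum_{u:S_u\ne\varnothing}w_u\log|S_u|.$$

If no prefix is shared, then $\Phi=0$.

The lower bound raises the mean of one random workflow below $u$, chosen with probability $e^{-\tau_ud_x}$. For almost $\tau_u$ queries, this change is hidden among lucky suboptimal workflows. A correct policy therefore cannot abandon $u$ earlier. Appendix B gives the proof.

## 4 Instance-Wise Guarantees with a Persistent Cache

### 4.1 Search, shortlist and validation

Receipt-UCB keeps a search *pool* and a *shortlist*. A workflow is nominated to the shortlist once its own bills, or *receipts*, reach a small fraction of all search spending. Nominees are then measured on separate queries. The confidence radius is

$$r_\alpha(t)=\sqrt{t^{-1}\log\big(4\log_2^2(2t)/\alpha\big)},\qquad r_\alpha(0)=\infty .$$

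A run uses two disjoint query sequences, one for search and one for validation. Every workflow reads each sequence from its beginning. Let $\hat\mu_x(t)$ be the mean of the first $t$ search scores of $x$.

Suppose $z$ is the $j$th nominee and has $t$ validation scores. Its interval $[L_z,U_z]$ is their mean plus or minus $r_{\alpha/(2j^2)}(t)$, and is the whole line if $t=0$. Let $L$ be the largest $L_z$, or $-\infty$ if there is no nominee. A workflow $x$ in either set is *active* if $U_x\ge L$. Ties follow a fixed order.

> **Algorithm 1: One run of Receipt-UCB with parameters $\eta,\alpha$**
>
> 1. Place every workflow in the pool with index $U_x=\infty$ and receipts $R_x=0$. Set search spending $B=0$ and validation spending $V=0$.
> 2. While more than one workflow is active, take one of two steps.
>    - **Validate**, if the shortlist is nonempty and either $V\le\eta B$ or the pool is empty. Evaluate the active nominee with the largest radius on its next validation query. Add the bill to $V$.
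>    - **Search**, otherwise. Evaluate the pool member $x$ with the largest index on its next search query, say the $t$th. Add the bill to $R_x$ and $B$. Set $U_x\leftarrow\min\{U_x,\hat\mu_x(t)+r_\alpha(t)\}$. If $R_x\ge\eta(B+W)$, move $x$ to the shortlist.
> 3. Return the active workflow.

The full policy interleaves runs $i=0,1,\dots$ on disjoint queries, with $\alpha_i=\delta\eta^{2i+2}/2$. If run $i$ has spent $D_i$, the next step goes to a run minimizing $(D_i+W)\eta^{-i}$. The first answer is returned.

Before starting, the policy returns an arbitrary workflow with probability $(1-\eta)\delta$. This guess uses the spare error allowance and only supplies the factor $1-\delta$ below.

**Theorem 2 (Adaptation with persistence).** *Receipt-UCB is $\delta$-correct. With a persistent cache, on every regular instance,*

$$\mathbb E[\mathrm{bill}]\le(1-\delta+C\eta)\Phi+C_\eta\big(G+H\log(1/\delta)\big).$$

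*Scores on the same query may be arbitrarily dependent.*

Call a sequence of problems *sharing-dominated* if $G+H\log(1/\delta)=o(\Phi)$. The workflows, prices, instance and $\delta$ may all vary along the sequence.

**Corollary 1 (First-order optimality).** *Along a sharing-dominated sequence of independent regular instances, $\mathrm{OPT}=(1-\delta+o(1))\Phi$. The expected bill of Receipt-UCB is at most $(1+C\eta+o(1))\mathrm{OPT}$.*

**Proof.** Divide the bounds of Theorem 1 by $\Phi$, pass to the limit, and let $\eta\to0$. Then apply Theorem 2. ∎

### 4.2 Where persistence enters

The search lowers the largest index gradually, so it returns many times to workflows it had set aside. Persistence makes the order of these returns irrelevant. Suboptimal workflows pay for $u$ at most as many times as the largest of their sample counts.

The best workflow could absorb unlimited search spending, and the receipt rule caps its share. That rule also keeps the shortlist logarithmic in the spending. Validation therefore needs no union bound over $n$ workflows. Appendix C gives the proof.

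## 5 The Cost of Eviction

Put $a=1/(1+\varphi^2)$ and $b=1-a$, so that $b+2\sqrt{ab}=\varphi$. The tree $\mathcal T_k$ has $n=2^{k^2}$ workflows, divided into $g=n/\ell$ groups of size $\ell=2^k$. All workflows share a root prefix of price $b/\log n$. Each group shares a second prefix of price $a/(g\log\ell)$. The last step is free.

In instance $\nu^{x,T}$, scores are independent and binary. Workflow $x$ has mean $p_T>1/2$, where $\mathrm{kl}(p_T,1/2)=1/T$. All other means are $1/2$. For fixed $\varepsilon>0$, let

$$\mathcal F_k=\{\nu^{x,T}:x\in\mathcal X,\ 8\le T\le8e^{1/\varepsilon}\}.$$

Since $p_T<3/4$, these instances are regular with $\kappa=1/4$.

**Theorem 3 (Golden-ratio separation).** *Let $\delta=1/k$ and $k\to\infty$. Uniformly on $\mathcal F_k$, Receipt-UCB with a persistent cache has expected bill at most $(1+C\eta+o(1))\mathrm{OPT}$. Every sequence of $\delta$-correct policies with window $m=o(\log n)$ satisfies*

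$$\liminf_{k\to\infty}\ \sup_{\nu\in\mathcal F_k}\frac{\mathbb E_\nu[\mathrm{bill}]}{\mathrm{OPT}(\nu,\delta)}\ \ge\ \varphi-\varepsilon .$$

On these instances Receipt-UCB has a bounded expected bill, and each new query costs at least $b/\log n$. It therefore caches only $O(\log n)$ queries in expectation.

The best workflow stands out within its group after about $T\log\ell$ queries. It stands out in the whole tree after about $T\log n$. A policy that does not know $T$ must choose how fast to screen the groups. Fast screening overpays for group prefixes. Slow screening spends root executions on queries that the best workflow has not yet joined, and eviction loses that work. Appendix D balances the two losses.

## 6 Related Work

**Identification with costs and shared observations.** Chen, He and Zhang (2024) treat disjoint groups of sizes $m_i$ and unit cost. They prove the worst-case order $\epsilon^{-2}\sum_i\log(m_i+1)$ for finding an $\epsilon$-optimal arm. Theorem 1 concerns each instance, allows weighted overlaps, and gives the leading constant. Kanarios, Zhang and Ying (2024) treat additive costs, and Russo, Song and Pacchiano (2025) treat feedback graphs. Both are optimal as $\delta\to0$ on a fixed instance, where $\Phi$ is a lower-order term.

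**Moderate confidence.** Simchowitz, Jamieson and Recht (2017) and Chen, Li and Qiao (2017) show that lucky suboptimal arms force many pulls of the best arm. Their bound has order $\max_j\Delta_{(j)}^{-2}\log j$ for sorted gaps, and is the closest predecessor of $\tau_u$. Without sharing and with unit prices, the gap-entropy results of Aronow, Kallus and Lopatto (2026) are sharper than our term $G$; see also Yao, Zhao and Zhou (2026).

**Reuse and eviction.** Li, Sparks, Jamieson and Talwalkar (2019) combine pipeline reuse with early stopping and limited caches. Shirokikh and Nikolenko (2026) optimize checkpoint placement for a given distribution of requests. In Theorem 3 the policy chooses its own requests, and the obstruction is statistical.

**Borrowed techniques.** The search index follows lil'UCB (Jamieson et al., 2014). Separating nomination from verification follows Karnin (2016), and interleaving slowed copies follows Chen and Li (2015). Aronow et al. (2026) also use a threshold test tailored to the instance. Lemma 3 uses the truncated second-moment method of signal detection (Ingster and Suslina, 2003). The weight $y^{-2}$ in Appendix D comes from lower bounds for online bidding (Chrobak et al., 2008).

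## 7 Discussion

Receipt-UCB uses bills only to nominate workflows and to divide spending among its parts. For identification, a price term in the search index is thus unnecessary to first order. AgentUCT's experiments concern a fixed panel and a small budget, which these theorems do not address.

The lower bounds assume independent scores and no intermediate observations. Correlation or intermediate outputs may permit smaller bills. Outside the sharing-dominated regime, Receipt-UCB is shown optimal only up to a constant factor and the term $G$. We do not claim that $\varphi$ is the largest possible separation.

## 8 Conclusion

When shared prefixes dominate, Equation (1) gives the least bill for identifying the best workflow. A policy designed for the instance reaches it by sharing work within each query. A policy that must learn the instance can approach it with a persistent cache, and in general cannot with a short one.

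---

## Appendix A. Rates, Survival and Hidden Workflows

Let $\nu_x^v$ be the exponential tilt of $\nu_x$ with mean $v$, and let $J=[\kappa/2,1-\kappa/2]$.

**Lemma 1 (Regular rates).** *There is $A=A(\kappa)\ge4$ such that, on a regular instance:*

1. *$\mathrm{KL}(\nu_x\|\nu_x^v)\le A^2(v-\mu_x)^2/8$ for every $x$ and $v\in J$.*
2. *For $x\ne x^*$ and $|s|\le\kappa/2$, we have $d_x\ge2\Delta_x^2$ and $|I_x(\mu^*+s\Delta_x)-d_x|\le A|s|d_x$.*

**Proof.** A tilt with parameter $\vartheta>0$ gives $[0,1-\kappa/4]$ mass at most $e^{-\vartheta\kappa/4}/\kappa$. Its mean exceeds $1-\kappa/2$ once $\vartheta>\vartheta_0=(4/\kappa)\log(4/\kappa^2)$. Negative tilts are symmetric.

Thus each $v\in J$ is reached with $|\vartheta|\le\vartheta_0$. Both atoms then keep mass at least $\kappa e^{-\vartheta_0}$, so the tilted variance lies in $[\kappa e^{-\vartheta_0}/2,\,1/4]$. Its reciprocal is $I_x''(v)$. Hence $4\le I_x''\le A$ on $J$, with $A=2e^{\vartheta_0}/\kappa$.

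Since $I_x(\mu_x)=I_x'(\mu_x)=0$, we get $d_x\ge2\Delta_x^2$ and $|\vartheta|=|I_x'(v)|\le A|v-\mu_x|$. Hoeffding's lemma bounds the divergence in part 1 by $\vartheta^2/8$. All means lie in $[\kappa,1-\kappa]$, so $\mu^*+s\Delta_x\in J$. The difference in part 2 is at most $2A|s|\Delta_x^2\le A|s|d_x$. ∎

Set $\eta_0=\min\{\kappa/8,\,1/(8A)\}$. Below, $\hat\mu_x(t)$ is the mean of the first $t$ scores of $x$ in a fixed sequence. An empty maximum is zero.

**Lemma 2 (Survival below a prefix).** *Consider a regular instance and random integers $T_x\ge0$ for $x\in S_u$. Suppose that for all integers $t\ge t_0\ge1$, the event $T_x>t$ implies $\hat\mu_x(t)\ge\mu^*-4\eta\Delta_x$. Then*

$$\mathbb E\max_{x\in S_u}T_x\le(1+C\eta)\tau_u+t_0+C\Delta_u^{-2}.$$

**Proof.** Put $\beta=1-4A\eta\ge1/2$. For $t\ge\max\{t_0,\tau_u/\beta\}$, Chernoff's bound, Lemma 1 and (1) give

$$\mathbb P\Big(\max_xT_x>t\Big)\le\sum_{x\in S_u}e^{-\beta td_x}\le e^{-2\Delta_u^2(\beta t-\tau_u)} .$$

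Sum over $t$, bounding the earlier terms by one. ∎

On an independent instance, every unread score is independent of the history. We may therefore generate a run from a random seed and one i.i.d. *stack* of scores per workflow. The $t$th distinct query on which $x$ is evaluated reveals entry $t$ of its stack.

Let $N_x$ count the entries read, and let $M_u$ count the payments for $u$. Under every eviction rule,

$$M_u\ge\max_{x\in\mathcal X_u}N_x\quad\text{at all times.} \tag{2}$$

Given a set $S$ of workflows and an integer $t\ge1$, call an event *short* if it is determined by the seed, the stacks outside $S$, and the first $t$ entries of each stack in $S$.

**Lemma 3 (Hiding one workflow).** *Let $\mathbb P$ be the law under an independent regular instance, possibly with tied means. Let $\pi$ be a probability vector on $S$ and $\zeta\in(0,1)$. Suppose that $v_x\in(\mu_x,1)$ and $h_x>0$ satisfy*

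$$e^{-2th_x^2}\le\zeta,\qquad \pi_xe^{tI_x(v_x+h_x)}\le\zeta^2\qquad(x\in S).$$

*Let $\mathbb P_x$ be the law after replacing $\nu_x$ by $\nu_x^{v_x}$.*

1. *Every short event $F$ satisfies $|\mathbb P(F)-\sum_x\pi_x\mathbb P_x(F)|\le2\zeta$.*
2. *If the policy returns $x$ with $\mathbb P_x$-probability at least $1-\delta$ for each $x\in S$, then $\sum_x\pi_x\mathbb P_x(N_x\le t)\le\delta+2\zeta$.*

**Proof.** Let $\Lambda_x$ be the likelihood ratio of the first $t$ entries of stack $x$. Put $\Lambda_x'=\Lambda_x\mathbf 1\{\hat\mu_x(t)\le v_x+h_x\}$. The tilt parameter is positive, so $\Lambda_x'\le e^{tI_x(v_x+h_x)}$. Hoeffding's inequality under $\mathbb P_x$ gives $1-\zeta\le\mathbb E\Lambda_x'\le1$.

Under $\mathbb P$, the variables $\pi_x\Lambda_x'$ are independent and lie in $[0,\zeta^2]$. Their sum has mean in $[1-\zeta,1]$ and variance at most $\zeta^2$. The total variation distance on short events is therefore

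$$\mathbb E\Big(1-\sum_x\pi_x\Lambda_x\Big)_+\le\mathbb E\Big|1-\sum_x\pi_x\Lambda_x'\Big|\le2\zeta .$$

For part 2, let $F_x$ be the event that the policy returns $x$ with $N_x\le t$. It does not depend on later entries of stack $x$. Hence

$$\mathbb P_x(N_x\le t)\le\delta+\zeta+\mathbb E[\Lambda_x'\mathbf 1_{F_x}].$$

The events $F_x$ are disjoint, so averaging over $\pi$ gives at most $\delta+\zeta+\zeta^2$. ∎

**Lemma 4 (Confidence radius).** *Let $\alpha\le1/2$. With probability at least $1-\alpha$, $|\hat\mu_x(t)-\mu_x|\le r_\alpha(t)$ for all $t\ge1$. Moreover, if $r_\alpha(t)\ge z$ with $z\in(0,1]$, then*

$$t+1\le Cz^{-2}\log\big(\log(e+z^{-2})/\alpha\big).$$

**Proof.** On the block $2^j\le t<2^{j+1}$, the maximal Hoeffding inequality bounds the failure probability by $\alpha/(2(j+1)^2)$. Sum over $j\ge0$.

For the second claim, put $y=tz^2$. The case $y<1$ is immediate. Otherwise $\log_2(2t)\le(1+\log_2y)\log_2(2/z^2)$, so

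$$y-2\log(1+\log_2y)\le\log(4/\alpha)+2\log\log_2(2/z^2).$$

The left side is at least $y/2-C$. ∎

## Appendix B. Proof of the Least-Bill Theorem

### B.1 The sharing term

Let $\Gamma\ge8$ be a large constant depending on $\kappa$ and $\eta$. Prefixes with $\tau_u<\Gamma\Delta_u^{-2}$ contribute at most $\Gamma H$ to $\Phi$. For any other prefix, take

$$S=S_u,\quad\pi_x=e^{-\tau_ud_x},\quad v_x=\mu^*+\eta\Delta_x,\quad h_x=\eta\Delta_x,\quad t=\lfloor(1-3A\eta)\tau_u\rfloor .$$

By (1), $\pi$ is a probability vector. Lemma 1 gives $tI_x(v_x+h_x)\le(1-A\eta)\tau_ud_x$. Also $t\ge\tau_u/2$. Therefore

$$\pi_xe^{tI_x(v_x+h_x)}\le e^{-2A\eta\Gamma},\qquad e^{-2th_x^2}\le e^{-\eta^2\Gamma}.$$

For large enough $\Gamma$, Lemma 3 applies with $\zeta=\eta$. Workflow $x$ is uniquely best under $\mathbb P_x$.

The event that $N_x\le t$ for all $x\in S$ is short, since it says that the policy never requests entry $t+1$ of a stack in $S$. By both parts of Lemma 3, its probability under $\nu$ is at most $\delta+4\eta$. By (2),

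$$\mathbb EM_u\ge(1-\delta-4\eta)(1-3A\eta)\tau_u .$$

Multiply by $w_u$ and sum.

### B.2 The confidence term

We use Lemma 1 of Kaufmann, Cappé and Garivier (2016) in the following form. Suppose independent instances $\nu,\nu'$ have mutually absolutely continuous marginals and different unique best workflows. Then a $\delta$-correct policy satisfies

$$\sum_x\mathbb E_\nu[N_x]\,\mathrm{KL}(\nu_x\|\nu_x')\ge\mathrm{kl}(1-\delta,\delta)\ge\log\frac1{2.4\delta}.$$

We may assume that all $\mathbb EN_x$ are finite. For $x\ne x^*$, tilt $x$ to mean $\mu^*+\kappa\Delta_x/2$. For $x=x^*$, tilt it to mean $\mu^*-(1+\kappa/2)\Delta$, and break any resulting tie by an arbitrarily small further tilt.

In both cases, part 1 of our Lemma 1 gives $\mathbb EN_x\ge C^{-1}\Delta_x^{-2}\log(1/\delta)$. By (2), the expected bill is at least $C^{-1}H\log(1/\delta)$.

### B.3 A tailored policy with window one

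The policy has the values $x^*,\mu^*,\Delta_x$ of the target instance built in. Put $\lambda=\log(4/(\eta\delta))$.

1. For $j=1,2,\dots$, evaluate $x^*$ on $\lceil j\lambda/(\eta\Delta)^2\rceil$ fresh queries, until one batch has mean at least $\mu^*-\eta\Delta$.
2. Take fresh queries one at a time, and evaluate all surviving workflows $x\ne x^*$ on each. Drop $x$ at the first time $t$ with $\hat\mu_x(t)\le\mu^*-3\eta\Delta_x-\lambda/(t\eta\Delta_x)$. Return $x^*$ when none survives.

**Bill on the target.** Each batch in step 1 fails with probability at most $1/2$. Every $u\in P_{x^*}$ has $\Delta_u=\Delta$, so this step costs at most $C\eta^{-2}\lambda H$ in expectation.

In step 2, prefix $u$ is paid for until the last member of $S_u$ is dropped. Lemma 2 applies with $t_0=\lambda/(\eta\Delta_u)^2$. The total expected bill is at most $(1+C\eta)\Phi+C_\eta H\log(1/\delta)$.

**Error elsewhere.** Consider an instance with means $\mu'$ and best workflow $y\ne x^*$. If $\mu'_{x^*}\le\mu^*-2\eta\Delta$, step 1 ends with probability at most $\sum_je^{-2j\lambda}\le e^{-\lambda}$.

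Otherwise $\mu_y'\ge\mu^*-2\eta\Delta_y$. Dropping $y$ then requires

$$t\big(\mu_y'-\hat\mu_y(t)\big)\ge\eta\Delta_yt+\lambda/(\eta\Delta_y)$$

for some $t$. Ville's inequality for the Hoeffding supermartingale with parameter $8\eta\Delta_y$ bounds this probability by $e^{-8\lambda}$. In both cases the error is at most $\eta\delta/4$.

**Stopping elsewhere.** After each further $W/\eta$ spent on steps 1 and 2, insert one extra query at the next query boundary and evaluate every workflow on it. Use these scores to form intervals with radius $r_{\eta\delta/(2n)}$. If one interval lies above all others, return its workflow.

This ensures almost-sure stopping. It multiplies the bill by at most $1+\eta$ and keeps the total error below $\eta\delta$. An initial guess with probability $(1-\eta)\delta$ then gives a $\delta$-correct policy with the stated bill. ∎

## Appendix C. Proof of the Persistent-Cache Guarantee

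### C.1 One run is correct

The order of search steps and nominations depends only on search scores. Validation only delays or ends that sequence. Define the nominees by letting the sequence continue without stopping. They are then independent of the validation scores.

Let $\mathcal E$ be the event that $\hat\mu_{x^*}(t)+r_\alpha(t)\ge\mu^*$ for all $t$, and that every nominee's validation intervals contain its mean. Lemma 4 gives

$$\mathbb P(\mathcal E^c)\le\alpha+\sum_j\frac{\alpha}{2j^2}\le2\alpha .$$

On $\mathcal E$, we always have $L\le\mu^*\le U_{x^*}$. Thus $x^*$ stays active and any answer is correct.

### C.2 The bill of one run

Work on $\mathcal E$ at an arbitrary finite time. Put

$$\theta=\mu^*-\eta\Delta,\qquad T_x=\min\{t\ge1:\hat\mu_x(t)+r_\alpha(t)<\theta\},\qquad Z=\sum_uw_u\max_{x\in S_u}T_x .$$

*Phase 1* lasts while some pool index is at least $\theta$, and *phase 2* is the remainder. Pool indices never increase, so the phases occur in this order. Let $B_1,V_1$ be the spending in phase 1, and put $V_2=V-V_1$.

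**Phase 1.** A suboptimal $x$ is searched only on the first $T_x$ queries. By persistence, each query–prefix pair is paid for at most once. The receipts of suboptimal workflows therefore total at most $Z$.

A step costs at most $W$, so the nomination rule bounds the receipts of $x^*$ by $\eta(B_1+W)+W$. The pool is nonempty, so validation occurs only when $V\le\eta B$. Hence

$$B_1\le\frac{Z+2W}{1-\eta},\qquad V_1\le\eta B_1+W. \tag{3}$$

**Shortlist size.** Let $\Sigma_j$ be $W$ plus the receipts of the first $j$ nominees. The nomination rule gives $\Sigma_j\ge(1+\eta)\Sigma_{j-1}$, and $\Sigma_j\le B+W$. The number of nominees so far is thus at most

$$2\eta^{-1}\log(1+B/W). \tag{4}$$

**Phase 2.** Now $x^*$ is on the shortlist, since its search index never falls below $\mu^*$. Suppose nominee $y$ is chosen for validation while its radius is $\rho$. We claim that $\rho\ge\eta\Delta_y/2$.

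Every active nominee, including $x^*$, has radius at most $\rho$. Hence $L\ge\mu^*-2\rho$. Any active nominee $z\ne x^*$ satisfies $\mu_z+2\rho\ge L$, and so $\rho\ge\Delta_z/4$. This proves the claim unless $x^*$ is the only active nominee. In that case $y=x^*$ and some pool member is active. Then $\theta>L\ge\mu^*-2\rho$, which again proves the claim.

By the claim, Lemma 4 and (4), phase 2 validates $y$ only among the first

$$C_\eta\Delta_y^{-2}\big[\log\log(e+\Delta_y^{-2})+\log(1/\alpha)+\log\log(e+B/W)\big]$$

validation queries. This expression decreases in $\Delta_y$. Writing $Q_\alpha=G+H\log(1/\alpha)$, persistence gives

$$V_2\le C_\eta\big[Q_\alpha+H\log\log(e+B/W)\big]. \tag{5}$$

**Closing the bound.** A search step in phase 2 requires $V>\eta B$. Thus $B\le\max\{B_1,V/\eta+W\}$. Together with (3), this gives

$$B+V\le(1+\eta)B_1+3(V_2+W)/\eta. \tag{6}$$

Since $e+B/W\le(e+H/W)(1+B/H)$,

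$$H\log\log(e+B/W)\le H\log\log(e+H/W)+H\log(1+B/H)\le G+\sqrt{BH}.$$

The last step uses $\log(1+s)\le\sqrt s$, and Jensen's inequality for the convex function $s\log\log(e+s)$ with weights $w_u/W$.

Substitute this into (5) and (6). Use $C_\eta\sqrt{BH}\le\eta B+C_\eta^2H/(4\eta)$ and $W\le H$. By (3), at every time on $\mathcal E$,

$$B+V\le(1+C\eta)Z+C_\eta Q_\alpha. \tag{7}$$

The strong law gives $Z<\infty$ almost surely on every instance. On a regular instance, apply Lemma 2, choosing $t_0$ by Lemma 4 so that $r_\alpha(t)<\eta\Delta_u$ for $t\ge t_0$. This gives

$$\mathbb EZ\le(1+C\eta)\Phi+C_\eta Q_\alpha. \tag{8}$$

### C.3 Interleaving the runs

The probability that any run answers incorrectly is at most $\sum_i2\alpha_i\le\eta\delta$.

The scheduling rule keeps $D_j\eta^{-j}\le(D_i+W)\eta^{-i}$ for all $i,j$. The total bill is therefore at most $(D_i+W)\eta^{-i}/(1-\eta)$ for every $i$. Apply this to the first run whose event $\mathcal E$ holds, which exists almost surely. By (7), the total bill is finite. Each query supports at most $n$ steps and costs at least $\min_uw_u$, so the policy stops.

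The event that all runs before $i$ fail has probability at most $\eta^{2i}$ and is independent of run $i$. Equations (7) and (8) bound the expected bill by

$$\frac1{1-\eta}\sum_{i\ge0}\eta^i\Big[(1+C\eta)\Phi+C_\eta(i+1)\big(G+H\log(1/\delta)\big)\Big].$$

The initial guess multiplies this by $1-\delta+\eta\delta$ and raises the error to at most $\delta$. Theorem 2 follows. ∎

## Appendix D. Proof of the Eviction Bound

On $\nu^{x,T}$, every suboptimal workflow has rate $1/T$. Hence $\Phi=(a+b+o(1))T=T+o(1)$. The gaps are bounded below and $W=O(1/k)$, so $G+H\log(1/\delta)=o(1)$.

Corollary 1 gives $\mathrm{OPT}=T+o(1)$ and the claim for Receipt-UCB. All $o(1)$ terms in this appendix are uniform in $T$. For the policy with window $m$, it remains to bound from below

$$c_k=\sup_{x,T}\ \mathbb E_{\nu^{x,T}}[\mathrm{bill}]/T .$$

### D.1 One schedule for all instances

Let $\mathbb P_0$ be the law when all means are $1/2$. The policy need not stop under $\mathbb P_0$. Let $\mathbb P_T$ be the law under $\nu^{x,T}$ with $x$ uniformly random.

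Fix $\gamma\in(0,1)$ and write $y=\gamma T$. Thus $y$ ranges over $[y_0,y_1]$, where $y_0=8\gamma$ and $y_1=y_0e^{1/\varepsilon}$.

By compactness, one $h>0$ keeps $y\,\mathrm{kl}(p_T+h,1/2)$ below a constant less than one for all $T$. Lemma 3 then applies to $\mathbb P_0$ with uniform $\pi$, $v_x=p_T$, $h_x=h$ and $\zeta=o(1)$ at two scales:

- At the *root scale*, $S=\mathcal X$ and $t=t_{\rm root}=\lfloor y\log n\rfloor$.
- At the *group scale*, $S$ is any group and $t=t_{\rm grp}=\lfloor y\log\ell\rfloor$.

We measure time by root payments. For a group prefix $u$ and $\sigma\ge0$, consider the evaluations after which the root has been paid for at most $\sigma\log n$ times. Let $s_u(\sigma)$ be the number of payments for $u$ in those evaluations, divided by $\log\ell$. Under $\mathbb P_0$, write $s=s_u$ for an independent uniformly random group. The law of this schedule does not depend on $T$.

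### D.2 The group bill

The groups cost at least $(a/g)\sum_us_u(y)$. By (2), evaluations before root payment $t_{\rm root}+1$ read at most $t_{\rm root}$ entries of any stack. Hence all events about $s_u(y)$ are short at the root scale. Part 1 of Lemma 3 gives

$$\mathbb E_T[\text{group bill}]\ge a\,\mathbb E_0\min\{s(y),y_1\}-o(1). \tag{9}$$

### D.3 The root bill

Let $u$ be the group prefix of the best workflow $x$, and put

$$\xi=\int_0^{y_1}\mathbf 1\{s_u(\sigma)\le y\}\,d\sigma .$$

For a fixed group, the event $s_u(\sigma)>y$ says that payment $t_{\rm grp}+1$ for $u$ occurs by root time $\sigma$. This is decided when that evaluation is requested. By then, at most $t_{\rm grp}$ entries of each stack in the group have been read. The event is therefore short at the group scale. Apply part 1 of Lemma 3 within each group and average:

$$\mathbb E_T\,\xi\ge\int_0^{y_1}\mathbb P_0(s(\sigma)\le y)\,d\sigma-o(1). \tag{10}$$

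Part 2 of Lemma 3 at the root scale gives $\mathbb P_T(N_x>t_{\rm root})=1-o(1)$. On this event, (2) shows that payment $t_{\rm grp}+1$ for $u$ occurs. Immediately after that evaluation:

- The root has been paid for at least $\xi\log n$ times, by the definition of $\xi$.
- Workflow $x$ has seen at most $t_{\rm grp}+1$ queries, so it will see at least $t_{\rm root}-t_{\rm grp}$ more.
- At most $m$ of those later queries have a cached root. Each of the others needs a new root payment.

The root is thus paid for at least $\xi\log n+t_{\rm root}-t_{\rm grp}-m$ times. Since $t_{\rm grp}+m=o(\log n)$ and $\xi\le y_1$, Equation (10) gives

$$\mathbb E_T[\text{root bill}]\ge by+b\int_0^{y_1}\mathbb P_0(s(\sigma)\le y)\,d\sigma-o(1). \tag{11}$$

### D.4 Averaging over the unknown gap

The two expected bills total at most $c_ky/\gamma$. Add (9) and (11), multiply by $y^{-2}$, and integrate over $[y_0,y_1]$.

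Let $\tilde s$ be $s$ clipped to $[y_0,y_1]$. Then

$$\min\{s,y_1\}\ge\tilde s-y_0,\qquad\int_{y_0}^{y_1}\mathbf 1\{s(\sigma)\le y\}\frac{dy}{y^2}=\frac1{\tilde s(\sigma)}-\frac1{y_1}.$$

Discard the nonnegative contribution from $\sigma<y_0$. The terms $-y_0$ and $-1/y_1$ lose at most $a+b=1$ after integration. Since $\log(y_1/y_0)=1/\varepsilon$,

$$\frac{c_k/\gamma-b}{\varepsilon}\ \ge\ \mathbb E_0\int_{y_0}^{y_1}\Big(\frac{a\,\tilde s(\sigma)}{\sigma^2}+\frac b{\tilde s(\sigma)}\Big)d\sigma-1-o(1).$$

The integrand is at least $2\sqrt{ab}/\sigma$. Therefore

$$\liminf_{k\to\infty}c_k\ge\gamma\big(b+2\sqrt{ab}-\varepsilon\big)=\gamma(\varphi-\varepsilon).$$

Letting $\gamma\to1$ proves Theorem 3. ∎
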